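\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}_\kappa(E)}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Frequency Response Identification of Low-Order Systems: A Sampling Theorem and the Asymptotic Minimax Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At how many frequencies, and at which ones, must a system of order $\kappa$ be measured? We study this question for real SISO systems with eigenvalues in a known compact region $E$ of the open unit disk, and for frequencies fixed in advance. The critical number is $M_*=\kappa\WW$, where $\WW$ is the frequency average of the largest all-pass group delay per state that $E$ permits. For every $\kappa$, a suitable grid of $M>M_*$ frequencies determines the system in $\HH_\infty$ with noise amplification at most $\sec(\pi M_*/2M)$. For large $\kappa$, every grid of at most $(1-\gamma)M_*$ frequencies amplifies noise exponentially in $\kappa$, uniformly in $E$. For fixed $E$ and $\kappa\to\infty$, the minimax $\HH_\infty$ error from $T$ measurements with Gaussian noise of variance $\sigma^2$, optimized over designs, is $(1+o(1))\sigma\sqrt{M_*\ln\kappa/T}$. A norm-constrained linear least-squares fit on $(1+o(1))M_*$ equally repeated frequencies attains it. In the same limit, $M_*$ is also the threshold for exact recovery by Hankel nuclear norm minimization. No pole separation or amplitude bound is assumed.
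\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{frequency} response experiment excites a plant at $M$ frequencies and repeats each measurement $N$ times. If the plant has order $\kappa$, then $\kappa+1$ exact measurements determine it. With noise this count is misleading, because a resonance can hide between two measured frequencies. The experimenter needs to know how many frequencies make the problem well posed, where to put them, and what accuracy a budget of $T=MN$ measurements can buy.

Honarpisheh and Sznaier \cite{HS} gave a finite-sample analysis of this experiment. They regularize least squares with the nuclear norm of a Loewner matrix, a finite surrogate for the sum of the Hankel singular values. Their error bound at the measured frequencies is of order $\sqrt{\kappa M\ln M/N}$. Their extension to all frequencies uses analyticity but not the order, so it needs $M\to\infty$ and gives the $\HH_\infty$ rate $N^{-1/3}$. The same rate appears in \cite{Tsiamis} for a nonparametric class. Shah et al.\ \cite{Shah} obtained squared $\HH_2$ error of order $T^{-1/2}$ from equispaced frequencies, and asked for faster rates and lower bounds. Drma\v{c} and Peherstorfer \cite{DP} analyzed noisy Loewner interpolation, with constants that depend on the conditioning of the problem. In the time domain, $\HH_2$ rates that are optimal up to logarithms are known \cite{Lee}.

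Exact recovery by the Hankel nuclear norm heuristic \cite{FHB} has been proved under incoherence \cite{CC}, for Gaussian measurements \cite{Cai,SOF}, for one real pole \cite{DaiP}, and when few time samples are missing \cite{Xu}. These results do not cover deterministic frequency samples.

Our model is Landau's density theorem for band-limited signals \cite{Landau}, together with the doubling of the rate when the band is unknown \cite{ME} and the exponential instability of undersampled polynomials \cite{PTK,APS}. The closest work in identification is by Ninness and Hjalmarsson \cite{NH}. They express the asymptotic variance of an estimated frequency response, at one frequency and for one plant, through a sum of Poisson kernels at the poles. We show that the upper envelope of these sums acts as a Nyquist density for the whole class.

\emph{Contributions:} We consider real SISO systems of order at most $\kappa$ with eigenvalues in a known region $E$, measured at frequencies fixed in advance.
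\begin{itemize}
\item We identify the critical number $M_*$ of frequencies and their density. Above it, identification is stable for every $\kappa$. A deficit of $\gamma M_*$ frequencies in any band causes exponential instability for large $\kappa$. The constants do not depend on $E$.
\item For fixed $E$ and $\kappa\to\infty$, we find the minimax $\HH_\infty$ error under Gaussian noise, including its constant. A convex estimator attains it with nearly $M_*$ frequencies.
\item In the same limit, we prove that the threshold for exact recovery by Hankel nuclear norm minimization is also $M_*$. For every $\kappa$ and $E$, $\lceil 10M_*\rceil$ frequencies suffice.
\item In the setting of \cite{HS}, given an upper bound on the order, we obtain the $\HH_\infty$ rate $N^{-1/2}$ on a fixed uniform grid, with explicit constants.
\end{itemize}

Section~\ref{sec:pre} collects background. Section~\ref{sec:prob} defines the problem and the estimators. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} lists open questions.

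\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

\begin{center}\footnotesize
\begin{tabular}{@{}ll@{}}
$\mathbb D$, $\TT$, $m$ & Unit disk, unit circle, normalized arc length\\
$\HH_2$, $\HH_2^-$ & Hardy space of $\mathbb D$, its complement in $L_2(m)$\\
$\Pi_+$ & Orthogonal projection onto $\HH_2$\\
$\|f\|_2$, $\|f\|_\infty$ & Norm in $L_2(m)$, supremum on $\TT$\\
$\|\bm X\|$, $\|\bm X\|_*$ & Operator norm, nuclear norm\\
$f^\#(z)$ & $\overline{f(\bar z)}$; $f$ is called real if $f=f^\#$\\
$b_a(z)$ & $(z-a)/(1-\bar az)$\\
$P_a(z)$ & $(1-|a|^2)/|z-a|^2$, equal to $|b_a'(z)|$ on $\TT$
\end{tabular}
\end{center}

As in \cite{HS}, transfer functions are written $G(z)=\sum_{t\ge0}g_tz^t$, so stable systems are analytic in $\mathbb D$. We identify $\theta$ with $e^{\jj\theta}$, and intervals with arcs.

\subsection{Blaschke Products and Rational Interpolation}

Let $\Theta=\prod_{i=1}^d b_{a_i}$ be a finite Blaschke product. Its phase on $\TT$ increases at the rate $|\Theta'|=\sum_iP_{a_i}$, its group delay, and $\int|\Theta'|\,dm=d$. The space $\KK_\Theta=\HH_2\ominus\Theta\HH_2$ consists of the functions $p/\prod_i(1-\bar a_iz)$ with $\deg p<d$. We use three standard facts \cite{Clark,GMR}.

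(F1) A function $f\in\HH_2$ lies in $\KK_{z\Theta}$ if and only if $\Theta\bar f\in\HH_2$. If $u\in\KK_\Theta$ and $\varphi\in\HH_\infty$, then $\bar z\Theta\bar u$ and $\Pi_+(\bar\varphi u)$ lie in $\KK_\Theta$. Also $\KK_{\Theta_1\Theta_2}=\KK_{\Theta_1}\oplus\Theta_1\KK_{\Theta_2}$.

(F2) If the row vector $\bm e$ is an orthonormal basis of $\KK_\Theta$, then $\|\bm e(z)\|^2=|\Theta'(z)|$ on $\TT$. Hence $\|f\|_\infty\le\|\Theta'\|_\infty^{1/2}\|f\|_2$ on $\KK_\Theta$.

(F3) The set $Z=\{\zeta:\Theta(\zeta)=-1\}$ consists of $d$ points of $\TT$. The functions
\begin{equation}\label{eq:lag}
\ell_\zeta(z)=\frac{1+\Theta(z)}{(1-\bar\zeta z)\,|\Theta'(\zeta)|},\qquad\zeta\in Z,
\end{equation}
satisfy $\ell_\zeta(\zeta')=\delta_{\zeta\zeta'}$, and the functions $|\Theta'(\zeta)|^{1/2}\ell_\zeta$ form an orthonormal basis of $\KK_\Theta$. In particular,
\begin{equation}\label{eq:sumsq}
\sum_{\zeta\in Z}|\Theta'(\zeta)|\,|\ell_\zeta(z)|^2=|\Theta'(z)|,\qquad z\in\TT.
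\end{equation}

\subsection{The Hankel Operator and its Block Form}

The Hankel operator of $F=\sum f_tz^t$ is $\bm H_F:\HH_2^-\to\HH_2$, $v\mapsto\Pi_+(Fv)$. Its matrix is $[f_{i+l+1}]_{i,l\ge0}$, and we write $\|F\|_\tr=\|\bm H_F\|_*$. A singular value decomposition gives $F'=\sum_is_iu_iv_i$ with unit vectors $u_i,v_i\in\HH_2$ \cite{Peller}. So if $\|F\|_\tr<\infty$, then $F$ is continuous on $\TT$ and its total variation satisfies
\begin{equation}\label{eq:var}
\operatorname{Var}(F)\le2\pi\|F\|_\tr .
\end{equation}

The following change of basis is known as the Hambo transform \cite{HVW}. We use it to treat a nonuniform grid as a uniform one.

\begin{lemma}[Proof in Appendix~\ref{app:sup}]\label{lem:lift}
Let $\Psi$ be a nonconstant finite Blaschke product, $\bm e$ an orthonormal basis of $\KK_\Psi$, and $\|F\|_\tr<\infty$. Put $\bm F_t=\int F\bar\Psi^t\bm e^*\bm e\,dm$. In the bases $(\Psi^i\bm e)_{i\ge0}$ and $(\Psi^{-l-1}\bm e)_{l\ge0}$ we have $\bm H_F=[\bm F_{i+l+1}]$. For $0\le t<n$,
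\begin{equation}\label{eq:alias}
\sum_{p\ge0}(-1)^p\bm F_{t+pn}=\frac1n\sum_{\Psi(\zeta)^n=-1}F(\zeta)\bar\Psi(\zeta)^t\bm\pi_\zeta ,
\end{equation}
where $\bm\pi_\zeta=\bm e(\zeta)^*\bm e(\zeta)/|\Psi'(\zeta)|$ is an orthogonal projection of rank one.
\end{lemma}

\section{Low-Order Identification from Finitely Many Frequencies}\label{sec:prob}

\subsection{Problem Statement}

\begin{assumption}\label{as:class}
The known set $E\subset\mathbb D$ is nonempty, compact, symmetric under conjugation, and equal to the closure of its interior. The plant belongs to the class $\RR$ of functions
\[
G=\frac{p}{\prod_{i=1}^{d}(1-a_iz)},\qquad \deg p\le d\le\kappa,\quad a_i\in E,
\]
with real numerator and denominator. The bound $\kappa$ is known.
\end{assumption}

This assumption is in force throughout. The product $B=\prod_ib_{a_i}$ satisfies $G\in\KK_{zB}$. Define
\begin{equation}\label{eq:D}
p_a=\tfrac12(P_a+P_{\bar a}),\qquad D(\theta)=\max_{a\in E}p_a(\theta),
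\end{equation}
so that $|B'|\le\kappa D$. For an interval $\Gamma\subset[0,\pi]$, put
\begin{equation}\label{eq:Mstar}
M_*(\Gamma)=\frac\kappa\pi\int_\Gamma D\,d\theta,\qquad M_*=M_*([0,\pi])=\kappa\WW .
\end{equation}
Note that $\WW\ge1$.

A design consists of $T$ measurements, placed in advance at $M$ distinct frequencies $z_r=e^{\jj\theta_r}$ with $\theta_r\in[0,\pi]$. A measurement at $z_r$ returns $G(z_r)+v$, where $v$ is noise. The lower bounds allow any allocation of the measurements. In the upper bounds each frequency is measured $N$ times, and $y_r$ denotes the average.

The \emph{mesh} of a grid is
\[
\alpha=\max_{\theta\in[0,\pi]}\min_r\ \kappa\Big|\int_\theta^{\theta_r}D\Big|.
\]
The grid defined by $M_*([0,\theta_r])=(r-\frac12)M_*/M$ has $\alpha=\pi M_*/2M$. We call a grid \emph{$\gamma$-deficient} if some interval $\Gamma$ contains at most $M_*(\Gamma)-\gamma M_*$ of its frequencies. Every grid with $M\le(1-\gamma)M_*$ is $\gamma$-deficient.

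\emph{Goal:} Find the designs and estimators that make $\|\hat G-G\|_\infty$ smallest, with high probability, uniformly over $G\in\RR$.

\subsection{Identification Algorithms}

\emph{Linearized least squares.} Fix a real Blaschke product $\Psi$ of degree $d$ with $\Psi(0)=0$, integers $k,s\ge1$, and a radius $r_0\in(\max_E|a|,1)$. Put
\begin{equation}\label{eq:grid}
n=2(k+s),\quad\Theta=\Psi^n,\quad Z=\{\Theta=-1\}.
\end{equation}
The set $Z$ is symmetric and omits $\pm1$. We measure at its $M=(k+s)d$ points in the upper half plane, and extend the data $y$ to $Z$ by conjugation. Let
\begin{equation}\label{eq:lambda}
\Lambda^2=\|\Theta'\|_\infty,\qquad
\lambda=\max_{|z|=r_0,\ a\in E}\frac{|\Psi(z)|^k}{|b_a(z)b_{\bar a}(z)|^{\kappa/2}}.
\end{equation}
Write $\II f=\sum_Zf(\zeta)\ell_\zeta$ and $\|f\|_Z^2=\sum_Z|f(\zeta)|^2/|\Theta'(\zeta)|$. Since $1\in\KK_\Theta$, facts (F2) and (F3) give
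\begin{equation}\label{eq:I}
\Lambda^{-1}\|\II f\|_\infty\le\|\II f\|_2=\|f\|_Z\le\max_Z|f|.
\end{equation}
The estimator solves, over real $p$ and $q$,
\begin{equation}\label{eq:LS}
\begin{aligned}
&\text{minimize}&&\|qy-p\|_Z\\
&\text{subject to}&&p,q\in\KK_{z\Psi^k},\ q(0)=1,\ \|q-1\|_2\le2\lambda,
\end{aligned}
\end{equation}
and returns $\hat G=\II(\hat qy)/\hat q$.

\begin{remark}
Problem \eqref{eq:LS} is linear least squares over a Euclidean ball, with fewer than $2M$ unknowns. Its objective is Levy's linearization \cite{Levy}. Bounding the norm of an unknown annihilating filter is an idea of Nemirovski and Juditsky in signal denoising; see \cite{Ostrovskii}. The model $\hat G$ has order less than $2M$, but in general more than $\kappa$.
\end{remark}

\emph{Nuclear norm minimization.} On any grid, given $\varepsilon\ge\max_r|y_r-G(z_r)|$, consider
\begin{equation}\label{eq:NN}
\min_{F\text{ real}}\ \|F\|_\tr\quad\text{subject to}\quad\max_r|F(z_r)-y_r|\le\varepsilon .
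\end{equation}
We call $\hat G$ a \emph{$\nu$-solution} if it is feasible and $\|\hat G\|_\tr\le\|G\|_\tr+\nu$. Every minimizer is a $0$-solution. For $\nu>0$, restricting $F$ to polynomials of large enough degree yields a $\nu$-solution by semidefinite programming. This problem uses neither $\kappa$ nor $E$. It minimizes the Hankel nuclear norm itself, so it differs from the Loewner estimator of \cite{HS}.

\section{Sample Complexity Analysis}\label{sec:main}

\begin{assumption}\label{as:noise}
The noise terms are independent, and $\mathbb E\,e^{\Re(cv)}\le e^{\sigma^2|c|^2/4}$ for all $c\in\mathbb C$.
\end{assumption}

This covers circular Gaussian noise with $\mathbb E|v|^2=\sigma^2$, which we call the \emph{Gaussian case}. It also covers centered noise with $|v|\le\bar\eta$, as in \cite{HS}, with $\sigma^2=2\bar\eta^2$.

We state the three main results first and prove them afterwards.

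\begin{theorem}[Sampling theorem]\label{thm:samp}\leavevmode
\begin{enumerate}
\item[(a)] If $\alpha<\pi/2$, then all $G_1,G_2\in\RR$ satisfy
\[
\|G_1-G_2\|_\infty\le\frac1{\cos\alpha}\max_r|G_1(z_r)-G_2(z_r)|.
\]
Such grids exist for every $M>M_*$.
\item[(b)] For $\gamma\in(0,1)$ there are $c,\kappa_0>0$, depending only on $\gamma$, with the following property. If $\kappa\ge\kappa_0$ and the grid is $\gamma$-deficient, then some $G_1,G_2\in\RR$ satisfy
\[
\|G_1-G_2\|_\infty>e^{c\kappa}\max_r|G_1(z_r)-G_2(z_r)|.
\]
\end{enumerate}
\end{theorem}

Part (b) also locates the frequencies. If a grid with $M\le(1+\gamma)M_*$ is not $\gamma$-deficient, its count in every interval $[0,\theta]$ is within $2\gamma M_*$ of $M_*([0,\theta])$.

\begin{theorem}[Minimax error]\label{thm:mini}
Fix $E$ and $\gamma,\delta\in(0,1)$, and put
\[
\epsilon_*=\sigma\sqrt{M_*\ln\kappa/T}.
\]
The following hold for all $\kappa\ge\kappa_0(E,\gamma,\delta)$.
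\begin{enumerate}
\item[(a)] There is a grid \eqref{eq:grid} with $M\le(1+\gamma)M_*$ on which \eqref{eq:LS} returns a stable model. Under Assumption~\ref{as:noise}, for every $N\ge1$ and $G\in\RR$, it satisfies $\|\hat G-G\|_\infty\le(1+\gamma)\epsilon_*$ with probability at least $1-\delta$.
\item[(b)] In the Gaussian case, for every design and estimator there is $G\in\RR$ such that $\|\hat G-G\|_\infty>(1-\gamma)\epsilon_*$ with probability at least $1-\delta$.
\item[(c)] If the grid is $\gamma$-deficient, then (b) holds with $e^{c\kappa}\sigma/\sqrt T$ in place of $(1-\gamma)\epsilon_*$, where $c=c(\gamma)>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Nuclear norm minimization]\label{thm:nuc}
Let $G\in\RR$, and let $\hat G$ be a $\nu$-solution of \eqref{eq:NN}.
\begin{enumerate}
\item[(a)] For every $\kappa$ and every grid with $\alpha<1/6$,
\[
\|\hat G-G\|_\tr\le\frac{12\kappa\varepsilon+3\nu}{1-6\alpha}.
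\]
Such grids exist for every $M\ge10M_*$.
\end{enumerate}
Now fix $E$ and $\gamma\in(0,1)$, and let $\kappa\ge\kappa_0(E,\gamma)$.
\begin{enumerate}
\item[(b)] There is a grid with $M\le(1+\gamma)M_*$, independent of $G$, on which $\|\hat G-G\|_\tr\le C(\gamma)(M\varepsilon+\nu)$.
\item[(c)] On every grid with $M\le(1-\gamma)M_*$, some plant in $\RR$ is not a minimizer of \eqref{eq:NN} for its own exact data and $\varepsilon=0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:var}, $\|\hat G-G\|_\infty\le2\varepsilon+\pi\|\hat G-G\|_\tr$. So in (a) and (b) the plant is the unique minimizer when $\varepsilon=0$.

The next result holds for every order and stability margin.

\begin{corollary}\label{cor:disk}
Let $E=\{|a|\le1/\rho\}$ with $\rho>1$, and put $D_\rho=(\rho+1)/(\rho-1)$. Suppose that
\[
M\ge1+D_\rho\big(\kappa\ln3+\ln(64M)\big).
\]
Take $\Psi=z$, $k=M-1$, $s=1$ and $r_0=(2D_\rho-1)/(2D_\rho+1)$, so that $\theta_r=(r-\frac12)\pi/M$. Under Assumption~\ref{as:noise}, the estimator \eqref{eq:LS} satisfies, with probability at least $1-\delta$,
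\[
\|\hat G-G\|_\infty\le4\sigma\sqrt{2\ln(8M/\delta)/N}.
\]
\end{corollary}

The proofs proceed as follows.
\begin{itemize}
\item Section~\ref{sec:riesz} proves the sampling inequality.
\item Section~\ref{sec:leak} finds one space of dimension about $M_*$ that nearly contains $\KK_B$ for every plant in the class.
\item Section~\ref{sec:upper} uses it to reduce the error of \eqref{eq:LS} to a linear function of the noise.
\item Section~\ref{sec:lower} constructs localized perturbations and proves the lower bounds.
\item Section~\ref{sec:nuc} treats nuclear norm minimization.
\end{itemize}

\subsection{The Sampling Inequality}\label{sec:riesz}

Theorem~\ref{thm:samp}(a) is a consequence of the known rational Bernstein--Szeg\H{o} inequality \cite{BE}. We use it in the form of M.~Riesz's lemma.

\begin{lemma}[Proof in Appendix~\ref{app:sup}]\label{lem:riesz}
Let $\Theta$ be a finite Blaschke product, and let $f\in\KK_{z\Theta}$ attain $\|f\|_\infty$ at $z_0\in\TT$. If the phase of $\Theta$ changes by $\vartheta_1\le\pi$ along an arc from $z_0$ to $z_1$, then $|f(z_1)|\ge\cos(\vartheta_1/2)\|f\|_\infty$.
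\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:samp}(a)]
The real function $G_1-G_2$ lies in $\KK_{zB_1B_2}$ and attains its norm on $[0,\pi]$. Since $|(B_1B_2)'|\le2\kappa D$, the phase changes by at most $2\alpha$ between that point and some $z_r$. Apply Lemma~\ref{lem:riesz}.
\end{proof}

\subsection{A Common Space for All Plants}\label{sec:leak}

Let $\Pi_B$ and $\Pi_k$ be the orthogonal projections of $\HH_2$ onto $\KK_B$ and $\KK_{\Psi^k}$.

\begin{lemma}\label{lem:leak}
For every $G\in\RR$, $\|\Pi_k^\perp\Pi_B\|\le\lambda$.
\end{lemma}

\begin{proof}
Take unit vectors $f\in\HH_2$ and $u\in\KK_B$, and put $\tilde u=\bar zB\bar u\in\KK_B$. Then
\[
\int\Psi^kf\bar u\,dm=\frac1{2\pi\jj}\oint_\TT\frac{\Psi^k}{B}f\tilde u\,dz .
\]
Move the contour to $|z|=r_0$. There $|\Psi^k/B|\le\lambda$, because $|B|^2=\prod_i|b_{a_i}b_{\bar a_i}|$. The Cauchy--Schwarz inequality bounds the integral by $\lambda$.
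\end{proof}

\begin{lemma}\label{lem:grid}
Fix $E$ and $\eta\in(0,1)$. There are $\Psi$, $r_0$ and $c>0$, independent of $\kappa$, such that the choices $k=\lceil(1+\eta)M_*/d\rceil$ and $s=\lceil\eta M_*/d\rceil$ give
\begin{gather*}
\lambda\le e^{-c\kappa},\qquad \kappa\max D\le\Lambda^2=O(\kappa),\\
M\le(1+2\eta)M_*+2d,\qquad\lceil k/s\rceil\le2+1/\eta .
\end{gather*}
\end{lemma}

\begin{proof}
The function $D$ is even, positive and continuous. Hence $\int P_{r\zeta}D(\zeta)\,dm(\zeta)\to D$ uniformly as $r\uparrow1$. Fix $r$ close to $1$. Let $\Psi$ have zeros $0$ and $re^{\pm\jj\varphi_i}$, where the $\varphi_i$ are equally spaced quantiles of $D$ on $(0,\pi)$. As their number grows, $|\Psi'|/d$ converges uniformly to this Poisson integral divided by $\WW$. We can therefore arrange that $|\Psi'|/d\ge D/((1+\eta/2)\WW)$. Then
\[
k|\Psi'|\ge(1+\eta/3)\kappa D .
\]
As $r_0\uparrow1$, we have $-\ln|b_a(r_0\zeta)|\sim(1-r_0)P_a(\zeta)$, uniformly for $\zeta\in\TT$ and for $a$ in a compact subset of $\mathbb D$. A fixed $r_0$ close to $1$ thus gives $\ln\lambda\le-(1-r_0)(\eta/4)\kappa\min D$. The other claims follow from the definitions.
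\end{proof}

\subsection{Error of the Linearized Estimator}\label{sec:upper}

\begin{lemma}\label{lem:det}
Suppose that $\kappa\max D\le\Lambda^2$ and $4\lambda\Lambda\le1$. Let $\xi=y-G$ on $Z$. Then the estimate from \eqref{eq:LS} is stable, and
\[
\|\hat G-G\|_\infty\le(1+32\lambda\Lambda^2)\,\|\II\xi\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\max_Z|\xi|\le\|\II\xi\|_\infty$. Every feasible $q$ lies in $\KK_\Theta$, so $\|q-1\|_\infty\le2\lambda\Lambda\le\frac12$. In particular $\hat G$ is stable.

We first find a feasible $q$ that cancels the poles of $G$. By Lemma~\ref{lem:leak}, $\|\Pi_ku\|_2\ge\frac12\|u\|_2$ on $\KK_B$. So $\Pi_B:\KK_{\Psi^k}\to\KK_B$ has a right inverse of norm at most $2$. Also $\|\Pi_B\Psi^k\|_2\le\lambda$. Hence the least-norm $w\in\KK_{\Psi^k}$ with $\Pi_B(\Psi^k+w)=0$ has $\|w\|_2\le2\lambda$, and it is real by uniqueness.

Put $q=1+\Psi^k\bar w$. It is feasible by (F1). Moreover $\Psi^k\bar q=\Psi^k+w\in B\HH_2$ and $B\bar G\in\HH_\infty$, so $qG\in\KK_{z\Psi^k}$. The pair $(qG,q)$ has objective $\|q\xi\|_Z\le\frac32\varepsilon$. Therefore $f=\hat qG-\hat p$ satisfies $\|f\|_Z\le3\varepsilon$.

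Next we show that $f$ is close to $\KK_\Theta$. By (F1), $f=f_0+z\Psi^ku$ with $f_0\in\KK_{z\Psi^k}$, $u\in\KK_B$ and $\|u\|_2\le\|f\|_2$. Put $f_2=z\Psi^k\Pi_k^\perp u$. Then
\[
f_1:=f-f_2\in\KK_{z\Psi^{2k}}\subset\KK_\Theta .
\]
We have $\Pi_k^\perp u=\Psi^k\Pi_+(\bar\Psi^ku)$, and the last factor lies in $\KK_B$ and has norm at most $\lambda\|u\|_2$. So (F2) gives $\|f_2\|_\infty\le\lambda\Lambda\|f\|_2$. By \eqref{eq:I},
\[
\|f\|_2\le\|f_1\|_Z+\|f_2\|_\infty\le3\varepsilon+2\lambda\Lambda\|f\|_2 .
\]
Thus $\|f\|_2\le6\varepsilon$ and $\|f_2\|_\infty\le6\lambda\Lambda\varepsilon$.

Finally, $\II$ fixes $\hat p$ and $f_1$, so
\begin{align*}
\hat q\,(\hat G-G-\II\xi)={}&(\II f_2-f_2)\\
&+\II\big((\hat q-1)\xi\big)-(\hat q-1)\II\xi .
\end{align*}
By \eqref{eq:I}, the right side is at most $(12+2+2)\lambda\Lambda^2\varepsilon$ in modulus. Divide by $|\hat q|\ge\frac12$.
\end{proof}

It remains to bound the noise term. Put $X(\theta,\varphi)=\Re\big(e^{\jj\varphi}\,\II\xi(e^{\jj\theta})\big)$. Assumption~\ref{as:noise} and Chernoff's bound give
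\begin{equation}\label{eq:tail}
\mathbb P\{X(\theta,\varphi)>x\}\le\exp\Big(-\frac{Nx^2}{\sigma^2V(\theta)}\Big),
\end{equation}
where $V=\sum_{r=1}^M(|\ell_{z_r}|+|\ell_{\bar z_r}|)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:mini}(a)]
Use Lemma~\ref{lem:grid} with $\eta=\gamma/4$, so that $n\asymp\kappa$. The points of $Z$ are separated by at least a constant times $1/n$. By \eqref{eq:lag}, those at distance at least $n^{-3/4}$ from $z$ contribute $O(n^{-1/4})$ to $\sum_Z|\ell_\zeta(z)|^2$. By \eqref{eq:sumsq} and the continuity of $|\Psi'|$, the others contribute at most $1+o(1)$. Hence $V\le1+o(1)$ on $[2n^{-3/4},\pi-2n^{-3/4}]$, and $V\le2+o(1)$ everywhere.

Take values of $\theta\in[0,\pi]$ with spacing $1/(n\ln n)$, and $\lceil\ln n\rceil$ equispaced values of $\varphi$. By Lemma~\ref{lem:riesz}, $\|\II\xi\|_\infty\le(1+o(1))\max X$ over this net. For $x=(1+\eta)\sigma\sqrt{\ln n/N}$, \eqref{eq:tail} gives
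\[
\mathbb P\{\max X>x\}\le n^{1-(1+\eta)^2+o(1)}+n^{1/4-1/2+o(1)}\to0 .
\]
Now apply Lemma~\ref{lem:det}, and substitute $1/N=M/T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disk}]
On $|z|=r_0$ we have $|b_a|\ge\frac13$ for all $a\in E$, and $r_0\le e^{-1/D_\rho}$. So $\lambda\le3^\kappa e^{-k/D_\rho}\le1/(64M)$, while $\Lambda^2=2M\ge\kappa D_\rho$. Lemma~\ref{lem:det} gives $\|\hat G-G\|_\infty\le2\|\II\xi\|_\infty$.

Take the $2M$ angles $(i-\frac12)\pi/2M$ and four equispaced values of $\varphi$. Lemma~\ref{lem:riesz} gives $\|\II\xi\|_\infty\le2\max X$ over these $8M$ pairs. Since $V\le2$ by \eqref{eq:sumsq}, the claim follows from \eqref{eq:tail}.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The hard plants put all their eigenvalues near one conjugate pair. We first show that on most short intervals a single pair accounts for nearly all of $D$.

Fix $\eta\in(0,1/10)$, and partition $[0,\pi]$ into \emph{cells} $\Gamma$ of equal mass $\mu=\frac1\pi\int_\Gamma D$. Call $\Gamma$ \emph{regular} if some $a$ in the interior of $E$, with $\Im a>0$, satisfies
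\begin{equation}\label{eq:reg}
\max_\Gamma p_a\le(1+\eta)\min_\Gamma p_a,\quad\frac1\pi\int_\Gamma p_a\ge(1-3\eta)\mu .
\end{equation}

\begin{lemma}[Proof in Appendix~\ref{app:sup}]\label{lem:cover}
There is $\mu_0\in(0,\eta]$, depending only on $\eta$, such that for $\mu\le\mu_0$ at least a fraction $1-\eta$ of the cells are regular.
\end{lemma}

From now on $\mu\in[\mu_0/2,\mu_0]$, which is possible because $\WW\ge1$. For a regular cell $\Gamma$, let $\Gamma^\circ$ be the open interval, and let $\Gamma'$ be the concentric interval of length $(1-2\eta)|\Gamma|$. By \eqref{eq:reg},
\begin{equation}\label{eq:inner}
\frac1\pi\int_{\Gamma'}p_a\ge(1-6\eta)\mu,\qquad P_a\ge p_a\ge\frac\mu{|\Gamma|}\ \text{ on }\Gamma .
\end{equation}
Put $\beta=b_ab_{\bar a}$, $\kappa'=\lfloor\kappa/2\rfloor$ and $B=\beta^{\kappa'}$.

\begin{lemma}\label{lem:spike}
For $\kappa\ge\kappa_0(\eta)$ there are points $\zeta_1,\dots,\zeta_J\in\Gamma'$ and functions $\phi_1,\dots,\phi_J\in\KK_{zB^2}$, where $(1-8\eta)\kappa\mu\le J\le\kappa$, such that:
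\begin{enumerate}
\item[(i)] $\phi_i(\zeta_l)=\delta_{il}$ and $\phi_i(\bar\zeta_l)=0$;
\item[(ii)] $\sum_i|\phi_i|^2\le1+\eta$ on $\Gamma$;
\item[(iii)] $|\phi_i|\le e^{-c\kappa}$ on $\TT\setminus\Gamma^\circ$, with $c=c(\eta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lfloor(1-\eta)\kappa\rfloor$. Apply (F3) to $\beta^L$, and let the $\zeta_i$ be its nodes in $\Gamma'$. Since $|\beta'|=2p_a$, \eqref{eq:inner} gives the bounds on $J$. Put
\[
\phi_i=\ell_{\zeta_i}\chi_i^{2\kappa'-L},\qquad\chi_i=\tfrac12\big(1+\overline{b_a(\zeta_i)}\,b_a\big).
\]
These lie in $\KK_{zB^2}$ by (F1). The node set is symmetric, which gives (i). Property (ii) follows from \eqref{eq:sumsq}, \eqref{eq:reg} and $|\chi_i|\le1$.

If $z\notin\Gamma^\circ$, each arc from $z$ to $\zeta_i$ contains a piece of $\Gamma$ of length $\eta|\Gamma|$. By \eqref{eq:inner}, $|\chi_i(z)|\le\cos(\eta\mu/2)$. By \eqref{eq:lag} and \eqref{eq:inner}, $|\ell_{\zeta_i}(z)|\le\pi/(2L\eta\mu)$. This proves (iii).
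\end{proof}

Every real $h\in\KK_{zB^2}$ is a limit of differences of plants. Indeed, let $Q=\big((1-az)(1-\bar az)\big)^{\kappa'}$. Division gives $h=(p_1Q-p_2)/Q^2$, with real polynomials such that $\deg p_1\le2\kappa'$ and $\deg p_2<2\kappa'$. For $A>0$ put
\begin{equation}\label{eq:tan}
G_{A,h}=\frac{A+p_1}{Q+p_2/A},\quad\text{so that}\quad
G_{A,h}-\frac AQ=\frac{hQ}{Q+p_2/A}.
\end{equation}
Since $a$ is interior to $E$, $G_{A,h}\in\RR$ for large $A$. As $A\to\infty$, the difference in \eqref{eq:tan} tends to $h$ in $\HH_\infty$. Both statements hold uniformly for $h$ in bounded sets.

\begin{proof}[Proof of Theorem~\ref{thm:samp}(b)]
Take $\eta=\gamma/13$, and let $\Gamma_0$ be a deficient interval. Each cell has $M_*(\Gamma)=\kappa\mu\le\eta M_*$. So the regular cells inside $\Gamma_0$ have total $M_*$-value at least $M_*(\Gamma_0)-3\eta M_*$. If each of them had $(1-9\eta)\kappa\mu$ or more frequencies in its interior, then $\Gamma_0$ would have at least $M_*(\Gamma_0)-12\eta M_*$. Hence some regular cell satisfies
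\begin{equation}\label{eq:under}
\#\{r:\theta_r\in\Gamma^\circ\}<(1-9\eta)\kappa\mu<J .
\end{equation}
Choose a nontrivial combination $\phi=\sum_ic_i\phi_i$ that vanishes at these frequencies, scaled so that $\max_i|c_i|=c_{i_0}=1$. By Lemma~\ref{lem:spike}, the real function $h=\phi+\phi^\#$ satisfies
\begin{equation}\label{eq:hidden}
h(\zeta_{i_0})=1,\qquad\max_r|h(z_r)|\le2\kappa e^{-c\kappa}.
\end{equation}
Take $G_1=G_{A,h}$ and $G_2=A/Q$ with $A$ large, and halve $c$.
\end{proof}

For the statistical bounds we rescale so that $\sigma^2=T$, which leaves $\RR$ unchanged. Let $I(h)$ be the mean of $|h|^2$ over the $T$ measurements. Perturbing many locations at once is the classical route to sharp constants in the supremum norm \cite{Korostelev}.

\begin{lemma}\label{lem:bayes}
Let $h_1,\dots,h_J\in\KK_{zB^2}$ be real, with $h_i(\zeta_l)=\delta_{il}$, and let $g$ be a standard real Gaussian. In the Gaussian case, every estimator satisfies
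\[
\inf_{G\in\RR}\mathbb P\{\|\hat G-G\|_\infty\le\epsilon\}\le\prod_i\mathbb P\big\{|g|\le\epsilon\sqrt{2I(h_i)}\big\}.
\]
\end{lemma}

\begin{proof}
Put $h_x=\sum_ix_ih_i$ with $x\sim\mathcal N(0,\tau^2\bm I)$. First let the data come from $A/Q+h_x$. The posterior of $x$ is Gaussian, and its precision matrix has diagonal entries $\tau^{-2}+2I(h_i)$. So, given the data and $x_1,\dots,x_{i-1}$, the coordinate $x_i$ is Gaussian with variance at least $1/(\tau^{-2}+2I(h_i))$.

An error of at most $\epsilon'$ confines $x$ to a cube of side $2\epsilon'$ determined by the estimate. For every $A$, this has probability at most $\prod_i\mathbb P\{|g|\le\epsilon'(\tau^{-2}+2I(h_i))^{1/2}\}$.

Now replace $A/Q+h_x$ by $G_{A,h_x}$. As $A\to\infty$, the distance between these functions tends to zero, uniformly for $x$ in compact sets. So does the total variation distance between their data laws. The same product therefore bounds the infimum in the lemma for every $\epsilon'>\epsilon$. Let $\epsilon'\downarrow\epsilon$ and $\tau\to\infty$.
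\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mini}(b) and (c)]
For (c), apply Lemma~\ref{lem:bayes} to the single function in \eqref{eq:hidden}, with $\epsilon=e^{c\kappa/2}$.

For (b), there are at least $(1-\eta)\WW/\mu$ regular cells. One of them has in its interior at most a fraction $\mu/((1-\eta)\WW)$ of the measurements. For this cell put $h_i=\phi_i+\phi_i^\#$. Lemma~\ref{lem:spike} gives
\[
\frac1J\sum_iI(h_i)\le\frac{1+\eta+o(1)}{(1-\eta)(1-8\eta)M_*},
\]
uniformly over designs. Choose $\eta$ small in terms of $\gamma$. By Markov's inequality, at least $\gamma J/2$ indices then satisfy $I(h_i)\le1/((1-\gamma)M_*)$.

For these indices and $\epsilon=(1-\gamma)\epsilon_*$, we have $2\epsilon^2I(h_i)\le2(1-\gamma)\ln\kappa$. For large $\kappa$, each corresponding factor in Lemma~\ref{lem:bayes} is at most $1-\kappa^{-1+\gamma/2}$. Since $J\asymp\kappa$, the product tends to zero.
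\end{proof}

\begin{remark}\label{rem:K}
In \cite{HS} the plant also satisfies $|G|\le K$ on $|z|=\rho$. Under the scaling $\sigma^2=T$, the parameters $\tau$ and $A$ and a compact range for $x$ can be chosen independently of $T$ and of the design. The hard plants are therefore $\sigma/\sqrt T$ times members of a fixed compact family, with eigenvalues interior to $E$. So for $E=\{|a|\le1/\rho\}$, Theorem~\ref{thm:mini}(b) and (c) remain true under this amplitude bound once $TK^2/\sigma^2$ exceeds a constant depending on $\kappa,\rho,\gamma,\delta$.
\end{remark}

\subsection{Nuclear Norm Minimization}\label{sec:nuc}

Put $h=\hat G-G$ and $\bm H=\bm H_h$. Then $|h|\le2\varepsilon$ at the measured frequencies and their conjugates.

Let $\Pi_B^-$ and $\Pi_k^-$ be the projections in $\HH_2^-$ that correspond to $\Pi_B$ and $\Pi_k$ under $u\mapsto\bar z\bar u$. Since $B\bar G\in\HH_\infty$, we have $\bm H_G=\Pi_B\bm H_G\Pi_B^-$. Fact (N1) of Appendix~\ref{app:bg} then gives the usual null space inequality
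\begin{equation}\label{eq:cone}
\|\Pi_B^\perp\bm H(\Pi_B^-)^\perp\|_*\le\|\Pi_B\bm H\Pi_B^-\|_*+\nu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}(a)]
The claim is trivial for constant $G$. Otherwise apply Lemma~\ref{lem:lift} to $h$ with $\Psi=B$. Every block satisfies $\|\bm F_t\|_*\le U:=\int|h||B'|\,dm$.

Let $\bm X=[\bm F_{i+l+3}]_{i,l\ge0}$. Inequality \eqref{eq:cone} reads $\|\bm X\|_*\le\|\bm F_1\|_*+\nu\le U+\nu$. The matrix $\bm H$ consists of $\bm F_1$, two copies of $\bm F_2$, one block row and one block column of $\bm X$, and $\bm X$ itself. Hence
\[
\|h\|_\tr\le3U+3\|\bm X\|_*\le6U+3\nu .
\]
Split $\TT$ into arcs with $\int|B'|\,d\theta\le\alpha$, each having some $z_r$ or $\bar z_r$ as an endpoint. On each arc, $|h|$ is at most $2\varepsilon$ plus the variation of $h$ on that arc. By \eqref{eq:var}, $U\le2\kappa\varepsilon+\alpha\|h\|_\tr$. Combine the two bounds.
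\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}(b)]
Use Lemma~\ref{lem:grid} with $\eta=\gamma/4$, and write $\bm H$ in blocks with respect to $\Psi$. Put $R=\lceil k/s\rceil$ and $S=\sum_Z|h(\zeta)|\le4M\varepsilon$. Let $\bm C$ be the corner $i,l<k$ of $\bm H$, and let $\bm X$ be the part $i,l\ge k$. Replacing $\Pi_B,\Pi_B^-$ by $\Pi_k,\Pi_k^-$ in \eqref{eq:cone} and using Lemma~\ref{lem:leak} four times gives
\begin{equation}\label{eq:cone2}
\|\bm X\|_*\le\|\bm C\|_*+4\lambda\|\bm H\|_*+\nu .
\end{equation}

\emph{Step 1: aliasing.} Let $\bm W$ be a window of at most $k\times k$ consecutive blocks, all with index less than $n$. Let $\bm W_p$ be its translate by $pn/2$ block rows and columns. By \eqref{eq:alias}, $\sum_{p\ge0}(-1)^p\bm W_p=\frac1n\sum_Zh(\zeta)\bm Y_\zeta$, where each $\bm Y_\zeta$ has rank one and norm at most $k$. The windows $\bm W_p$, $p\ge1$, occupy disjoint rows and columns of $\bm X$. By (N1),
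\begin{equation}\label{eq:win}
\|\bm W\|_*\le\frac S2+\sum_{p\ge1}\|\bm W_p\|_*\le\frac S2+\|\bm X\|_* .
\end{equation}

\emph{Step 2: a strict gain for the corner.} Let $\bm X_1$ consist of the block rows of $\bm X$ with $i\bmod(k+s)<k$, and let $\bm X_2$ consist of the others. Shifting the rows of $\bm X_2$ by $s,2s,\dots,Rs$ covers those of $\bm X_1$. By the Hankel structure, each shifted matrix is $\bm X_2$ with some columns deleted. Hence $\|\bm X_1\|_*\le R\|\bm X_2\|_*$, and (N2) gives
\[
\|\bm X_1\|_*\le(1+R^{-2})^{-1/2}\|\bm X\|_*\le\Big(1-\frac1{4R^2}\Big)\|\bm X\|_* .
\]
The translates of $\bm C$ lie in $\bm X_1$, so \eqref{eq:win} improves to $\|\bm C\|_*\le S/2+\|\bm X_1\|_*$. With \eqref{eq:cone2},
\begin{equation}\label{eq:X}
\|\bm X\|_*\le4R^2\big(S/2+\nu+4\lambda\|\bm H\|_*\big).
\end{equation}

\emph{Step 3: the remaining blocks.} The part $i<k$, $l\ge2k$ of $\bm H$ equals a submatrix of $\bm X$. Cut the part $i<k\le l<2k$ into $R^2$ windows of at most $s\times s$ blocks. If the smallest index in a window exceeds $2k$, the window equals a submatrix of $\bm X$. Otherwise all its indices are less than $n$, and \eqref{eq:win} applies. The same holds with rows and columns exchanged. Thus
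\[
\|\bm H\|_*\le(2R^2+1)\big(S/2+\|\bm X\|_*\big)+3\|\bm X\|_* .
\]
For large $\kappa$ we have $\lambda\le1/(192R^4)$. Substituting \eqref{eq:X} then gives $\|\bm H\|_*\le R^4(27S+48\nu)$, and $R\le2+4/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}(c)]
Take $\eta=\gamma/13$, a regular cell satisfying \eqref{eq:under}, and the plant $G=B=\beta^{\kappa'}$. We shrink $B$ on this cell and then restore its samples at a smaller cost.

Let $\psi_0:\TT\to[0,1]$ be continuous and even, equal to $1$ on $\pm\Gamma'$ and to $0$ outside $\pm\Gamma^\circ$. The map $b_a$ is a homeomorphism of $\TT$. So there is a real-valued trigonometric polynomial $\psi_1$ such that $\psi(z)=\psi_1(b_a(z))+\psi_1(b_a(\bar z))$ is within $\eta\mu/(2\WW)$ of $\psi_0$. There are finitely many cells, so the degree of $\psi_1$ is bounded independently of $\kappa$ and the grid.

For large $\kappa$, $B\psi$ is a real element of $\KK_{zB^2}$. With $Z'=\{z_r,\bar z_r\}$, \eqref{eq:under} and \eqref{eq:inner} give
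\begin{equation}\label{eq:gain}
\frac12\sum_{\zeta\in Z'}|\psi(\zeta)|<(1-8\eta)\kappa\mu<\int\psi|B'|\,dm .
\end{equation}

With respect to $\Psi=B$, the blocks $\bm F_t$ of $B\psi$ vanish for $t\ge3$, and $\operatorname{Tr}\bm F_1=\int\psi|B'|\,dm$. The only nonzero block of $B$ is the identity, at $t=1$. By (N3), as $x\downarrow0$,
\[
\|B-xB\psi\|_\tr=\|B\|_\tr-x\int\psi|B'|\,dm+o(x).
\]

For $\zeta\in Z'$ and $0<r<1$, the function $(1-r)/(1-r\bar\zeta z)$ has trace norm $r/(1+r)<\frac12$. It equals $1$ at $\zeta$, and tends to $0$ at the other points of $Z'$ as $r\uparrow1$. For $r$ near $1$, a unique combination $F$ of these functions therefore agrees with $B\psi$ on $Z'$, and it is real. Its coefficients tend to $B(\zeta)\psi(\zeta)$. By \eqref{eq:gain} we can fix $r$ so that $\|F\|_\tr<\int\psi|B'|\,dm$.

For small $x>0$, the function $B-xB\psi+xF$ has the same samples as $B$ and a smaller trace norm.
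\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Known Stability Margin}

Let $E=\{|a|\le1/\rho\}$. Then $D_\rho/2\le D\le D(0)=D_\rho$. For $\theta\in(0,\pi)$, only one member of a conjugate pair can approach $e^{\jj\theta}$, so $D(\theta)/D_\rho\to\frac12$ as $\rho\downarrow1$. Hence
\[
M_*\sim\frac{\kappa}{\rho-1}\qquad(\rho\downarrow1).
\]
The uniform grid has $\alpha\le\pi\kappa D_\rho/2M$, so Theorem~\ref{thm:samp}(a) applies to it when $M>\kappa D_\rho$. For fixed $\rho$ and large $\kappa$, a uniform grid with $M\le(1-\gamma)\kappa D_\rho$ is $\gamma'$-deficient near $\theta=0$, for some $\gamma'=\gamma'(\rho,\gamma)>0$. For $\rho$ near $1$, uniform spacing therefore needs about twice as many frequencies as the best grid.

\subsection{A Known Damping Ratio}

Consider continuous-time plants whose eigenvalues have moduli in $[\omega_1,\omega_2]$, with $0<\omega_1<\omega_2$, and damping ratios at least $\zeta_0\in(0,1)$. The bilinear map reduces this to Assumption~\ref{as:class}. For a pair with natural frequency $\omega_0$ and damping $\zeta\le1$, it transforms $p_a\,d\theta$ into
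\[
\frac{2\zeta x}{x^2-4+4\zeta^2}\,\frac{d\omega}\omega,\qquad x=\frac\omega{\omega_0}+\frac{\omega_0}\omega\ge2 .
\]
This decreases in $x$, so $D\,d\theta=d\omega/(\zeta_0\omega)$ on $[\omega_1,\omega_2]$. On this band the critical grid is exactly logarithmic, with
\[
\frac{\kappa\ln10}{\pi\zeta_0}\approx0.73\,\frac{\kappa}{\zeta_0}\quad\text{frequencies per decade}.
\]
This agrees with the robustness of $1/f$ input spectra found in \cite{Rojas} for a different criterion.

\section{Conclusions}\label{sec:con}

For a fixed pole region and large order, the density $\kappa D/\pi$ determines the threshold for stable identification, the minimax $\HH_\infty$ error, and the threshold for Hankel nuclear norm minimization. Convex methods asymptotically need no more frequencies than any other stable method.

Several questions remain. The converse results require large $\kappa$, and the best constants at a fixed small order are not determined here. The sharp results in Theorems~\ref{thm:mini} and~\ref{thm:nuc} are not proved uniformly in $E$. We do not know whether the minimax constant can be attained by a model of order at most $\kappa$. Adaptive designs and MIMO systems measured along single directions are also not covered.

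\appendices

\section{Technical Background}\label{app:bg}

\subsection{Nuclear Norm Inequalities}

(N1) If submatrices of $\bm X$ occupy disjoint rows and disjoint columns, their nuclear norms sum to at most $\|\bm X\|_*$.

(N2) If the rows of $\bm X$ are split into $\bm X_1$ and $\bm X_2$, then $\|\bm X\|_*^2\ge\|\bm X_1\|_*^2+\|\bm X_2\|_*^2$.

Both follow from duality with the operator norm. For (N1), a direct sum of contractions is a contraction. For (N2), stacking two contractions with weights $c_1,c_2$, where $c_1^2+c_2^2=1$, gives a contraction.

(N3) By the subdifferential formula of \cite{Watson}, for finite matrices and $x\downarrow0$,
\[
\left\|\begin{bmatrix}\bm I+x\bm A_1&x\bm A_2\\x\bm A_3&\bm 0\end{bmatrix}\right\|_*=\operatorname{Tr}\bm I+x\,\Re\operatorname{Tr}\bm A_1+o(x).
\]

\subsection{The Maximal Theorem}

Let $\mathcal Mf(\theta)$ be the supremum of the averages of $|f|$ over arcs containing $\theta$. The Hardy--Littlewood theorem gives $\int(\mathcal Mf)^{3/2}dm\le C\int|f|^{3/2}dm$, with an absolute constant $C$ \cite{Garnett}.

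\section{Supporting Results}\label{app:sup}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The block form follows from $L_2=\bigoplus_{t\in\mathbb Z}\Psi^t\KK_\Psi$. Analyticity gives $\bm F_t=\bm 0$ for $t<0$. The substitution $w=\Psi(z)$ shows that the $\bm F_t$ are the Fourier coefficients of the continuous function
\[
\tilde{\bm F}(w)=\sum_{\Psi(\zeta)=w}F(\zeta)\bm\pi_\zeta .
\]
Applying (N1) to two adjacent block diagonals gives $\sum_{t\ge1}\|\bm F_t\|_*\le2\|F\|_\tr$. So the Fourier series converges absolutely to $\tilde{\bm F}$. Averaging $\bar w^t\tilde{\bm F}(w)$ over the roots of $w^n=-1$ gives \eqref{eq:alias}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riesz}]
We may assume that $d=\deg\Theta\ge1$ and, after multiplying by constants, that $f(z_0)=\Theta(z_0)=1$. Parametrize $\TT$ by the phase $\vartheta$ of $\Theta$, with $\vartheta=0$ at $z_0$. We treat the case where $z_1$ is at $\vartheta_1>0$; the other direction is symmetric.

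Put $u=\Re(fe^{-\jj\vartheta/2})$, so that $|u|\le1$. Suppose that $u(\vartheta_1)<\cos(\vartheta_1/2)$. For small $x>0$ and $\cos(x/2)<c<1$, let
\[
g(\vartheta)=\cos\big((\vartheta+x)/2\big)-c\,u(\vartheta).
\]
Then $g$ has sign $(-1)^p$ at $2\pi p-x$ for $p=0,\dots,d$. Also $g(0)<0<g(\vartheta_1)$. So $g$ has at least $d+2$ zeros in one turn of $\TT$. But $ge^{\jj\vartheta/2}$ is a combination of $1$, $\Theta$, $f$ and $\Theta\bar f$. It is thus a nonzero element of $\KK_{z\Theta}$, and has at most $d$ zeros.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
In \eqref{eq:D} we may take the supremum over interior points $a$ with $\Im a>0$. For such $a$ and $\theta\in[0,\pi]$, put $\varrho=1-|a|$ and $x=|e^{\jj\theta}-a|\ge\varrho$. Then
\begin{equation}\label{eq:pois}
\frac{\varrho}{2x^2}\le p_a(\theta)\le\frac{2\varrho}{x^2},\qquad|(\ln p_a)'|\le\frac2\varrho .
\end{equation}

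We first discard distant poles, by the maximal function argument of \cite{FS}. Let $D_0(\theta)$ be the supremum of $p_a(\theta)$ over those $a$ with $x>K_0\varrho$, taken to be zero if there are none. We have $D\ge1/(8\varrho)$ on the arc of length $2\varrho$ centered at $\arg a$. That arc and $\theta$ lie in an arc of length $O(x)$. Hence $\mathcal M(D^{2/3})(\theta)\ge c\varrho^{1/3}/x$, and
\[
D_0\le CK_0^{-1/2}\,\mathcal M(D^{2/3})^{3/2},
\]
with absolute constants. By the maximal theorem we can choose $K_0=K_0(\eta)\ge1$ so that $\int_0^\pi D_0\le\eta^2\int_0^\pi D$.

The set $\Omega=\{D_0=D\}$ then carries at most a fraction $\eta^2$ of the total mass. So in at least a fraction $1-\eta$ of the cells it carries mass at most $\eta\mu$. We show that every such cell $\Gamma$ is regular.

Choose $\theta\in\Gamma\setminus\Omega$ and $a$ with $x\le K_0\varrho$ such that $p_a(\theta)\ge(1-\eta)\sup_{\Gamma\setminus\Omega}D$. By \eqref{eq:pois}, within distance $\eta\varrho/8$ of $\theta$ the function $p_a$ varies by a factor of at most $1+\eta$, and $p_a\ge1/(4K_0^2\varrho)$. An interval that reaches from $\theta$ to that distance has mass at least $\eta/(32\pi K_0^2)$.

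Take $\mu_0$ to be half this number. Then $\Gamma$ lies within distance $\eta\varrho/8$ of $\theta$, which gives the first part of \eqref{eq:reg}. Moreover $p_a\ge(1-2\eta)D$ on $\Gamma\setminus\Omega$. Integrating gives the second part.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HS} A. Honarpisheh and M. Sznaier, ``Frequency response identification of low-order systems: Finite-sample analysis,'' arXiv:2508.17142, 2025.
\bibitem{Tsiamis} A. Tsiamis, M. Abdalmoaty, R. S. Smith, and J. Lygeros, ``Finite sample frequency domain identification,'' in \emph{Proc. IEEE CDC}, 2024.
\bibitem{Shah} P. Shah, B. N. Bhaskar, G. Tang, and B. Recht, ``Linear system identification via atomic norm regularization,'' arXiv:1204.0590, 2012.
\bibitem{DP} Z. Drma\v{c} and B. Peherstorfer, ``Learning low-dimensional dynamical-system models from noisy frequency-response data with Loewner rational interpolation,'' arXiv:1910.00110, 2019.
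\bibitem{Lee} H. Lee, ``Improved rates for prediction and identification of partially observed linear dynamical systems,'' in \emph{Proc. ALT}, 2022.
\bibitem{FHB} M. Fazel, H. Hindi, and S. Boyd, ``A rank minimization heuristic with application to minimum order system approximation,'' in \emph{Proc. ACC}, 2001.
\bibitem{CC} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Cai} J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, ``Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 41, 2016.
\bibitem{SOF} Y. Sun, S. Oymak, and M. Fazel, ``Finite sample identification of low-order LTI systems via nuclear norm regularization,'' \emph{IEEE Open J. Control Syst.}, vol. 1, 2022.
\bibitem{DaiP} L. Dai and K. Pelckmans, ``On the nuclear norm heuristic for a Hankel matrix completion problem,'' arXiv:1207.4420, 2012.
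\bibitem{Xu} W. Xu, J. Yi, S. Dasgupta, J.-F. Cai, M. Jacob, and M. Cho, ``Separation-free super-resolution from compressed measurements is possible: An orthonormal atomic norm minimization approach,'' arXiv:1711.01396, 2017.
\bibitem{Landau} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol. 117, 1967.
\bibitem{ME} M. Mishali and Y. C. Eldar, ``Blind multiband signal reconstruction: Compressed sensing for analog signals,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{PTK} R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, ``Impossibility of fast stable approximation of analytic functions from equispaced samples,'' \emph{SIAM Rev.}, vol. 53, 2011.
\bibitem{APS} B. Adcock, R. Platte, and A. Shadrin, ``Optimal sampling rates for approximating analytic functions from pointwise samples,'' arXiv:1610.04769, 2016.
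\bibitem{NH} B. Ninness and H. Hjalmarsson, ``Variance error quantifications that are exact for finite-model order,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{Clark} D. N. Clark, ``One dimensional perturbations of restricted shifts,'' \emph{J. Anal. Math.}, vol. 25, 1972.
\bibitem{GMR} S. R. Garcia, J. Mashreghi, and W. T. Ross, \emph{Introduction to Model Spaces and their Operators}. Cambridge Univ. Press, 2016.
\bibitem{Peller} V. V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{HVW} P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg, Eds., \emph{Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, 2005.
\bibitem{Levy} E. C. Levy, ``Complex-curve fitting,'' \emph{IRE Trans. Autom. Control}, vol. 4, 1959.
\bibitem{Ostrovskii} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, 2024.
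\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Korostelev} A. P. Korostelev, ``An asymptotically minimax regression estimator in the uniform norm up to exact constant,'' \emph{Theory Probab. Appl.}, vol. 38, 1993.
\bibitem{Rojas} C. R. Rojas, J. S. Welsh, G. C. Goodwin, and A. Feuer, ``Robust optimal experiment design for system identification,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{Watson} G. A. Watson, ``Characterization of the subdifferential of some matrix norms,'' \emph{Linear Algebra Appl.}, vol. 170, 1992.
\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{FS} C. Fefferman and E. M. Stein, ``$H^p$ spaces of several variables,'' \emph{Acta Math.}, vol. 129, 1972.
\end{thebibliography}

\end{document}
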